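\documentclass[notitlepage]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The value of accuracy in long subtraction games\\ with lottery moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a subtraction game, two players alternately remove objects from a pile, and the numbers that may be removed form a finite set. Suppose that player $i$ slips with probability $\eps_i$ and then makes a random move, whose law may depend on the intended one. Under nondegeneracy assumptions, if first the pile grows and then slips become rare with $\eps_2/\eps_1=r$, the probability that player~1 wins tends to a limit $\Phi(r)$. For Bachet's game this is the Bradley--Terry law $r/(1+r)$. We determine which laws are possible in general: a continuous function $\Phi$ is a uniform limit of such laws if and only if $\Phi(r)+\Phi(1/r)=1$ and $\log(1-\Phi(r))/(r\log\Phi(r))$ is non-decreasing. In particular, a player who slips half as often as her opponent has limiting winning probability at least $(\sqrt5-1)/2$, and this constant is best possible. The restriction comes from an inequality valid in all finite win--lose games of perfect information without chance moves, with slips independent of the intended move. For rare slips, we show that this inequality is the only restriction on the values of those games.

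\bigskip

\noindent\textbf{Keywords}: game theory; Bachet's game; subtraction games; trembling hand; contest success functions.
\end{abstract}

\section{Introduction and main result}

In modern terms, the game of Bachet~\cite{Bachet} is played with one pile, from which two players alternately remove between $1$ and $m$ objects. The winner is determined by the size of the pile modulo $m+1$. If $\{1,\ldots,m\}$ is replaced by another finite set, one gets a \emph{subtraction game}, whose outcome is eventually periodic in the size of the pile~\cite{WW}.

Dagaev and Schurov~\cite{DS} replaced the moves of Bachet's game by lotteries, which they interpret as unavoidable mistakes. Their players choose from the same compact set of lotteries. If no lottery is deterministic and each of the numbers $1,\ldots,m$ is possible under some lottery, they prove that the winning probability tends to $1/2$. Thus a long game forgets its initial position, and between equal players nothing else is left. We ask what is left between unequal players: how does the probability of winning depend on their accuracy, and how far can the rules of the game change this dependence?

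\textbf{Subtraction game with lottery moves} (SGLM). The rules consist of a finite set $S$ of positive integers and a stochastic matrix $\mu=(\mu_{ab})_{a,b\in S}$. Players 1 and 2 have error rates $\eps_1,\eps_2\in(0,1]$ and move alternately. On her turn, player $i$ names some $a\in S$. With probability $1-\eps_i$ she removes $a$ objects. Otherwise she \emph{slips}, and removes $b$ objects with probability $\mu_{ab}$. As in~\cite{DS}, a player loses if her move makes the size of the pile zero or negative. We call the rules \emph{nondegenerate} if
\begin{equation}\label{eq:nondeg}
\gcd S=1,\qquad S\text{ contains an even number},\qquad \mu_{ab}>0\text{ for all }a,b\in S.
\end{equation}

Denote by $p^i_n$ the probability that player~1 wins in a subgame perfect Nash equilibrium (SPNE) when the pile has $n$ objects and player $i$ is to move. Put
\[
\Lambda(p)=\frac{\log(1-p)}{\log p},\qquad \Lambda(0)=0,\qquad \Lambda(1)=\infty .
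\]
This is an increasing homeomorphism of $[0,1]$ onto $[0,\infty]$, and $\Lambda(1-p)=1/\Lambda(p)$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For nondegenerate rules $(S,\mu)$, the sequences $p^1_n$ and $p^2_n$ have a common limit $L(\eps_1,\eps_2)$, and for every $r>0$ there exists
\[
\Phi_{S,\mu}(r)=\lim_{\eps\to0}L(\eps,r\eps).
\]
\item[(b)] If $S=\{1,\ldots,m\}$ with $m>1$, then $\Phi_{S,\mu}(r)=r/(1+r)$ for every $\mu$ with positive entries.
\item[(c)] For all nondegenerate rules, the function $\Phi=\Phi_{S,\mu}$ has two properties:
\begin{gather}
\Phi(r)+\Phi(1/r)=1\quad\text{for all }r>0;\label{eq:sym}\\
r\mapsto \Lambda(\Phi(r))/r\quad\text{is non-decreasing.}\label{eq:mono}
\end{gather}
\item[(d)] Conversely, every continuous function $\Phi\colon(0,\infty)\to[0,1]$ with properties \eqref{eq:sym} and \eqref{eq:mono} is a uniform limit of functions $\Phi_{S,\mu}$ with nondegenerate rules.
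\end{enumerate}
\end{theorem}

Both properties are preserved by pointwise limits, so (c) and (d) describe exactly the continuous functions that can be approximated.

The reason for \eqref{eq:mono} has nothing to do with piles. By a \emph{finite game} we mean a finite rooted tree in which every leaf is a win for one of two players, and every other node belongs to one of them and carries a probability distribution on its children. At her node, player $i$ names a child. With probability $\eps_i$ her choice is replaced by a draw from the distribution of the node. These are the trembles of Selten~\cite{Selten}, and there are no other chance moves. Let $V(\eps_1,\eps_2)$ be the probability that player~1 wins in SPNE.

\begin{theorem}\label{thm:finite}
In every finite game, if $0<\gamma\le1\le\theta$ and $\theta\eps_2\le1$, then
\begin{equation}\label{eq:ineq}
V(\gamma\eps_1,\theta\eps_2)\ge\min\left\{V(\eps_1,\eps_2)^\gamma,\ 1-\bigl(1-V(\eps_1,\eps_2)\bigr)^\theta\right\}.
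\end{equation}
Conversely, suppose that $U\colon(0,\infty)^2\to[0,1]$ satisfies the same inequality at all points and for all $0<\gamma\le1\le\theta$. Then for every finite set $Z\subset(0,\infty)^2$, every $\eta>0$ and all sufficiently small $\eps$, there is a finite game with $|V(\eps x,\eps y)-U(x,y)|<\eta$ for all $(x,y)\in Z$.
\end{theorem}

Let $\Phi_*(r)=\Lambda^{-1}(r)$. This is the root in $(0,1)$ of the equation $p+p^r=1$. For example, $\Phi_*(2)=(\sqrt5-1)/2$.

\begin{corollary}\label{cor:golden}
For $r\ge1$, the infimum of $\Phi_{S,\mu}(r)$ over nondegenerate rules equals $\Phi_*(r)$. Moreover, in every finite game and for all $0<\eps_1\le\eps_2\le1$, a player with error rate $\eps_1$ can choose a side on which she beats an opponent with error rate $\eps_2$ with probability at least $\Phi_*(\eps_2/\eps_1)$.
\end{corollary}

\begin{remark}
Regard $1/\eps_i$ as the strength of player $i$. Then $\Phi_{S,\mu}$ is a contest success function of ratio form, and part (b) gives the law of Zermelo~\cite{Zermelo} and Bradley and Terry~\cite{BT}. Such functions are usually obtained from axioms~\cite{Skaperdas} or from an assumed distribution of performances~\cite{Jia}. Theorem~\ref{thm:main} tells which of them can come from optimal play with rare slips.

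For instance, Tullock's function $r^\alpha/(1+r^\alpha)$, $\alpha>0$ (see~\cite{Tullock}), can be approximated if and only if $\alpha\ge1$. Indeed, \eqref{eq:mono} holds for $\alpha=1$ by (b) and (c), and it is preserved by the substitution $r\mapsto r^\alpha$ when $\alpha\ge1$. For $\alpha<1$ it fails, because $\Lambda(\Phi(r))\sim\alpha r^\alpha\log r=o(r)$ as $r\to\infty$.
\end{remark}

\begin{remark}
Errors that depend on the intended move were studied for Nim and Chomp by Capitelli and Privitelli~\cite{CP}, and entirely random play by Devlin and Trifonova~\cite{DT}. The closest predecessor of Theorem~\ref{thm:finite} belongs to reliability theory. The reliability $h$ of a monotone system satisfies $h(p^\gamma)\ge h(p)^\gamma$, and this characterizes the limits of lifetimes of systems with exponential components. The result is due to Birnbaum, Esary and Marshall~\cite{BEM}, following Moore and Shannon~\cite{MS}; see also~\cite{BP}. Theorem~\ref{thm:finite} is a counterpart for two opposing players who adapt to the slips they observe.
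\end{remark}

\begin{remark}
The rules constructed in part (d) use the dependence of a slip on the intended move, which the model of~\cite{DS} also allows. Parts (a)--(c) apply in particular to slips that are uniform on $S$. We do not know which functions can be approximated within that smaller class.
\end{remark}

\section{Proof of the main result}

\subsection{Existence of SPNE}

Let $m=\max S$. When player $i$ names $a$, she plays the lottery
\[
\pi^i_{ab}=(1-\eps_i)\mathbf 1_{a=b}+\eps_i\mu_{ab},\qquad b\in S.
\]
Set $p^1_n=1$ and $p^2_n=0$ for $n\le0$. Backward induction shows that an SPNE exists and that, in every SPNE,
\begin{equation}\label{eq:rec}
p^1_n=\max_{a\in S}\sum_{b\in S}\pi^1_{ab}\,p^2_{n-b},\qquad
p^2_n=\min_{a\in S}\sum_{b\in S}\pi^2_{ab}\,p^1_{n-b}\qquad(n\ge1).
\end{equation}

\subsection{Limit behaviour}

\subsubsection{The notation and the idea of the proof}

We write $i'$ for the opponent of player $i$. For $k\ge0$, let $W_k=\{k-m+1,\ldots,k\}$. Let $I_k$ be the smallest interval containing $p^1_n$ and $p^2_n$ for all $n\in W_k$, and let $\omega_k$ be its length.

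We first show that $\omega_k$ is halved each time the pile grows by an amount of order $1/\eps$. Hence only a bounded expected number of slips near the end of the game matters, and this allows us to pass to the limit $\eps\to0$.

Inequality \eqref{eq:ineq} rests on the fact that a slip cannot help the player who makes it. We check that its right-hand side survives one step of backward induction.

For the converse we build a duel. Either player may volunteer for a trial. She wins if she endures it until the pile runs out, and almost certainly loses otherwise. If a trial with $t$ expected slips is endured with probability $F(t)$, then the value of the duel is close to
\[
F(t),\qquad\text{where }t\text{ solves }F(t)+F(rt)=1.
\]
This is the equation of the classical noisy duel~\cite{Karlin}. We show that such values approximate every function allowed in (d), and that a duel can be played with a single pile.

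\subsubsection{Preliminary considerations}

\begin{lemma}\label{lem:basic}
For arbitrary rules, $p^i_n\in I_k$ whenever $n>k-m$. In particular, $I_{k+1}\subset I_k$. If every lottery is changed by at most $\delta$ in total variation, then for $n\ge0$ the number $p^i_n$ changes by at most $n\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, each new value is a convex combination of values from the preceding window. Also, the right-hand sides of \eqref{eq:rec} are $1$-Lipschitz in these values for the maximum norm, and they change by at most $\delta$ when the lotteries do. Both claims follow by induction.
\end{proof}

\begin{lemma}[Forgetting lemma]\label{lem:forget}
For nondegenerate rules the limit $L$ exists, and there is $c=c(S,\mu)>0$ such that
\[
|p^i_n-L(\eps_1,\eps_2)|\le2\exp\bigl(-c\,n\min\{\eps_1,\eps_2\}\bigr)\qquad(n\ge0).
\]
\end{lemma}

\begin{proof}
We use Mineka's coupling (see~\cite{Lindvall}). Every lottery gives each element of $S$ probability at least $\beta=\min\{\eps_1,\eps_2\}\min_{a,b}\mu_{ab}$. Fix $k\ge0$ and $s>s'$ in $S$, and put $h=s-s'$. For integers $j,l\ge0$ let
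\[
d_l(j)=\sup\bigl\{|p^i_{n+jh}-p^i_n| :\ i\in\{1,2\},\ n>k+(l-1)m\bigr\}.
\]
Then $d_l(0)=0$ and $d_0(j)\le\omega_k$. If $n>k+lm$, then \eqref{eq:rec} gives
\[
|p^i_{n+jh}-p^i_n|\le\max_a\E\,\bigl|p^{i'}_{n+jh-b}-p^{i'}_{n-b'}\bigr|,
\]
where $(b,b')$ is any random pair with both marginals equal to $\pi^i_a$. Let this pair be $(s,s')$ or $(s',s)$ with probability $\beta$ each, and let $b=b'$ otherwise. We obtain
\[
d_{l+1}(j)\le\beta d_l(j-1)+(1-2\beta)d_l(j)+\beta d_l(j+1)\qquad(j\ge1).
\]
Hence $d_l(1)\le\sigma_l\omega_k$, where $\sigma_l$ is the probability that the corresponding lazy random walk, started at $1$, avoids $0$ for $l$ steps. The number of its nonzero steps is binomial with mean $2\beta l$, and simple random walk is recurrent. So $\sigma_l\to0$ as $\beta l\to\infty$, uniformly in $\beta$.

Let $n>k+lm$. Since $s,s'$ were arbitrary, the numbers $p^{i'}_{n-b}$, $b\in S$, differ from each other by at most $\sigma_l\omega_k$. As $p^i_n$ is their convex combination,
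\begin{equation}\label{eq:edge}
|p^i_n-p^{i'}_{n-b}|\le\sigma_l\omega_k\qquad(b\in S).
\end{equation}

The elements $(1,b)$, $b\in S$, generate the group $\mathbb Z_2\times\mathbb Z$. Indeed, $S$ contains an even $b$ and an odd $b'$, we have $b'(1,b)-b(1,b')=(1,0)$, and $\gcd S=1$. Thus the undirected graph joining $(i,n)$ to $(i',n-b)$ for all $b\in S$ is connected. By translation invariance there is $R=R(S)$ such that any two vertices with piles in the same window are joined by a path of at most $R$ edges. Summing \eqref{eq:edge} along this path yields
\[
\omega_{k+(l+R+1)m}\le R\sigma_l\omega_k.
\]
For $l=\lceil C/\beta\rceil$ with $C=C(S)$ large enough, $R\sigma_l\le1/2$. Therefore the nested intervals $I_k$ shrink to a point $L$ at the stated rate.
\end{proof}

\subsubsection{Rare slips}

Let $\|\cdot\|$ be the maximum norm, and let $T$ be a $1$-Lipschitz map of a cube $[0,1]^d$ to itself. For $\lambda>0$ and $y$ in the cube, the contraction principle gives a unique point $J(y)$ of the cube with
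\begin{equation}\label{eq:J}
J(y)=\frac{y+\lambda T(J(y))}{1+\lambda}.
\end{equation}

\begin{lemma}[Resolvent lemma]\label{lem:res}
For every $z$ in the cube and all integers $N,k\ge0$,
\[
\|T^N(z)-J^k(z)\|\le\sqrt{(N-k\lambda)^2+k\lambda(\lambda+1)}\;\|T(z)-z\|.
\]
\end{lemma}

This is a standard estimate of Crandall--Liggett type~\cite{CL}, and we include its proof in the Appendix. Deducing convergence of iterates from convergence of resolvents follows~\cite{BrP}. The use of semialgebraic functions in this context goes back to~\cite{BK}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $r$, and let the error rates be $\eps$ and $r\eps$. Collect the values $p^i_l$, $l\in W_n$, into a vector $X_n\in[0,1]^{2m}$. Then \eqref{eq:rec} reads $X_{n+1}=f_\eps(X_n)$, where $f_\eps$ is $1$-Lipschitz and $\|f_\eps-f_0\|=O(\eps)$ uniformly on the cube.

The map $f_0$ preserves the finite set $\{0,1\}^{2m}$, which contains $X_0$. So there are $n_0\ge0$ and $P\ge1$ such that $z=f_0^{n_0}(X_0)$ is fixed by $f_0^P$. Put $T_\eps=f_\eps^P$. For some constant $A$,
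\[
\|T_\eps(z)-z\|\le A\eps,\qquad \|X_{n_0+PN}-T_\eps^N(z)\|\le A\eps\quad\text{for all }N\ge0.
\]

Fix $t>0$ and an integer $k\ge1$. Define $J_\eps$ by \eqref{eq:J} with $T=T_\eps$ and $\lambda=t/(k\eps)$. By the Tarski--Seidenberg theorem, each coordinate of $J_\eps^k(z)$ is a semialgebraic function of $\eps$. A bounded semialgebraic function of one variable has one-sided limits~\cite{BCR}, so $J_\eps^k(z)$ converges as $\eps\to0$. Lemma~\ref{lem:res} with $N=\lceil t/\eps\rceil$ and Lemma~\ref{lem:forget} now give
\[
\limsup_{\eps\to0}L(\eps,r\eps)-\liminf_{\eps\to0}L(\eps,r\eps)\le4e^{-ct\min\{1,r\}}+\frac{2At}{\sqrt k}.
\]
Let $k\to\infty$ and then $t\to\infty$.
\end{proof}

\subsubsection{Bachet's game}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In this proof $\eps=\eps_1+\eps_2\le1/10$. Put
\[
n_k=1+k(m+1),\qquad x_k=p^2_{n_k},\qquad y_k=p^1_{n_k},\qquad g_k=x_k-y_k.
\]
We show by induction that $g_k>0$ and that
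\begin{equation}\label{eq:bachet}
|p^1_n-x_k|\le4\eps g_k,\qquad|p^2_n-y_k|\le4\eps g_k
\end{equation}
for $n_k-m\le n<n_k$. This holds for $k=0$, since $x_0=1$ and $y_0=0$.

Consider $n=n_k+a$ for $a=1,\ldots,m$ in turn. Assume that all piles reachable from $n$ in one move, other than $n_k$, satisfy \eqref{eq:bachet}. If player~1 names $a$, she wins with probability
\[
x_k-\eps_1(1-\mu_{aa})(1+4\eps\xi)g_k\in[x_k-2\eps g_k,\,x_k]
\]
for some $|\xi|\le1$. Any other choice gives at most $y_k+5\eps g_k$, which is smaller. So the displayed number is $p^1_n$. In the same way, for some $|\xi'|\le1$,
\[
p^2_n=y_k+\eps_2(1-\mu_{aa})(1+4\eps\xi')g_k\in[y_k,\,y_k+2\eps g_k].
\]
Thus $n$ satisfies \eqref{eq:bachet} too, and we may pass to the next $a$.

The numbers $x_{k+1}$ and $y_{k+1}$ lie in the first and the second of these intervals, respectively. Hence $g_{k+1}\ge g_k/2$, and \eqref{eq:bachet} holds for $k+1$. Moreover, $x_{k+1}$ is within $2\eps^2g_k$ of $\min_ap^1_{n_k+a}$, and $y_{k+1}$ is within $2\eps^2g_k$ of $\max_ap^2_{n_k+a}$. With $\varkappa=\max_a(1-\mu_{aa})>0$, this means
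\[
x_{k+1}=x_k-\varkappa\eps_1g_k+O(\eps^2g_k),\qquad y_{k+1}=y_k+\varkappa\eps_2g_k+O(\eps^2g_k).
\]
Therefore $g_{k+1}=(1-\varkappa\eps+O(\eps^2))g_k$, and $\sum_kg_k=O(1/\eps)$ for small $\eps$. The quantity $\eps_2x_k+\eps_1y_k$ starts at $\eps_2$, changes by $O(\eps^3g_k)$ at step $k$, and tends to $\eps L$. So $L=\eps_2/(\eps_1+\eps_2)+O(\eps)$.
\end{proof}

\subsection{The least value of accuracy}

Fix $0<\gamma\le1\le\theta$ and put
\[
\varphi(v)=\min\{v^\gamma,\,1-(1-v)^\theta\},\qquad v\in[0,1].
\]
This function is increasing and concave, with $\varphi(0)=0$ and $\varphi(1)=1$.

\begin{lemma}[One move lemma]\label{lem:one}
Let $x,\eps\in[0,1]$, let $Y$ be a random variable with values in $[0,1]$, and let $v=(1-\eps)x+\eps\E Y$. Then
\begin{align}
(1-\gamma\eps)\varphi(x)+\gamma\eps\,\E\varphi(Y)&\ge\varphi(v)&&\text{if }Y\le x;\label{eq:one1}\\
(1-\theta\eps)\varphi(x)+\theta\eps\,\E\varphi(Y)&\ge\varphi(v)&&\text{if }Y\ge x\text{ and }\theta\eps\le1.\label{eq:one2}
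\end{align}
\end{lemma}

\begin{proof}
Write $\psi_c(u)=1-(1-u)^c$, and let
\[
\chi(u)=1-\varphi(1-u)=\max\{\psi_\gamma(u),u^\theta\}.
\]
For $0<u<1$ we have
\[
\frac{\psi_c(u)}{u\psi_c'(u)}=\int_0^1\left(\frac{1-su}{1-u}\right)^{c-1}ds,
\]
and the fraction under the integral is non-decreasing in $u$. Hence, as functions of $\log u\in(-\infty,0]$, $\log\psi_\theta(u)$ is concave and $\log\psi_\gamma(u)$ is convex. It follows that
\[
\log\frac{\varphi(u)}{u^\gamma}=\min\{0,\ \log\psi_\theta(u)-\gamma\log u\}
\]
is concave in $\log u$. It attains its maximum $0$ at the right endpoint, so it is non-decreasing. Similarly, $\log(\chi(u)/u^\theta)$ is convex in $\log u$ and attains its minimum at the right endpoint, so it is non-increasing. Thus
\begin{equation}\label{eq:scale}
\varphi(su)\le s^\gamma\varphi(u),\qquad\chi(su)\ge s^\theta\chi(u)\qquad(s,u\in[0,1]).
\end{equation}

Let $Y\le x$, and write $\E Y=(1-y)x$ with $y\in[0,1]$. Concavity and $\varphi(0)=0$ give $\E\varphi(Y)\ge(1-y)\varphi(x)$. By Bernoulli's inequality and \eqref{eq:scale}, the left-hand side of \eqref{eq:one1} is at least
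\[
(1-\gamma\eps y)\varphi(x)\ge(1-\eps y)^\gamma\varphi(x)\ge\varphi((1-\eps y)x)=\varphi(v).
\]

Let $Y\ge x$, and write $w=1-x$ and $\E(1-Y)=(1-y)w$ with $y\in[0,1]$. Convexity and $\chi(0)=0$ give $\E\chi(1-Y)\le(1-y)\chi(w)$. So one minus the left-hand side of \eqref{eq:one2} is at most
\[
(1-\theta\eps y)\chi(w)\le(1-\eps y)^\theta\chi(w)\le\chi((1-\eps y)w)=1-\varphi(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of inequality \eqref{eq:ineq}]
Let $v$ and $v'$ be the values of a node for the rates $(\eps_1,\eps_2)$ and $(\gamma\eps_1,\theta\eps_2)$. We prove $v'\ge\varphi(v)$ by backward induction. At the leaves this is an equality.

At a node of player~1, let $x$ be the largest value of a child and $Y$ the value of a random child, both for the rates $(\eps_1,\eps_2)$. Then $Y\le x$ and $v=(1-\eps_1)x+\eps_1\E Y$. By the induction hypothesis and \eqref{eq:one1},
\[
v'\ge(1-\gamma\eps_1)\varphi(x)+\gamma\eps_1\E\varphi(Y)\ge\varphi(v).
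\]
At a node of player~2, take for $x$ the smallest value of a child and use \eqref{eq:one2}.
\end{proof}

In SGLM a slip may help, since a player may name a slightly worse move because it is less risky. This effect is of second order.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Exchanging the players gives $L(\eps_1,\eps_2)+L(\eps_2,\eps_1)=1$, and \eqref{eq:sym} follows.

Define $\tilde p^{\,i}_n$ by the same initial values as $p^i_n$ and the recursion
\[
\tilde p^{\,1}_n=\max_a\sum_b\pi^1_{ab}\min\{\tilde p^{\,2}_{n-a},\tilde p^{\,2}_{n-b}\},\qquad
\tilde p^{\,2}_n=\min_a\sum_b\pi^2_{ab}\max\{\tilde p^{\,1}_{n-a},\tilde p^{\,1}_{n-b}\}.
\]
Here Lemma~\ref{lem:one} applies to each $a$ separately, so by induction
\begin{equation}\label{eq:tilde}
\tilde p^{\,i}_n(\gamma\eps_1,\theta\eps_2)\ge\varphi\bigl(\tilde p^{\,i}_n(\eps_1,\eps_2)\bigr).
\end{equation}

Let $\eps_1,\eps_2\le1/2$. If $x\in[0,1]^S$ and $a$ maximizes $\sum_b\pi^1_{ab}x_b$, then $(1-\eps_1)x_a+\eps_1\ge(1-\eps_1)x_b$ for every $b$. Hence $x_b\le x_a+2\eps_1$. So inserting the minima lowers the right-hand side for player~1 by at most $2\eps_1^2$. The same argument applies to player~2. Both recursions are $1$-Lipschitz, and therefore
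\[
|p^i_n-\tilde p^{\,i}_n|\le2n\max\{\eps_1,\eps_2\}^2.
\]
Take $(\eps_1,\eps_2)=(\eps,r\eps)$ and $n=\lceil\eps^{-3/2}\rceil$ in \eqref{eq:tilde}, and let $\eps\to0$. By Lemma~\ref{lem:forget},
\begin{equation}\label{eq:Phiineq}
\Phi(r\theta/\gamma)\ge\min\{\Phi(r)^\gamma,\,1-(1-\Phi(r))^\theta\}.
\end{equation}

Now let $r'>r$ and $p=\Phi(r)$. If $p=0$ there is nothing to prove. If $p=1$, then $\Phi(r')=1$ by \eqref{eq:Phiineq}. Otherwise, define $q>p$ by $\Lambda(q)=\Lambda(p)r'/r$ and choose
\begin{equation}\label{eq:choice}
\gamma=\frac{\log q}{\log p},\qquad\theta=\frac{\log(1-q)}{\log(1-p)}.
\end{equation}
Then $\theta/\gamma=r'/r$, and \eqref{eq:Phiineq} says that $\Phi(r')\ge q$. This is \eqref{eq:mono}.
\end{proof}

\subsection{Games with prescribed values}

\subsubsection{Trials}

A \emph{system} consists of a finite set $E$ of components, rates $\lambda_e>0$, and a family $\mathcal A$ of subsets of $E$. The family is closed under taking subsets, contains $\varnothing$ and does not contain $E$. Components break at independent exponential times with rates $\lambda_e$. The \emph{reliability} $F(t)$ is the probability that the set of components broken by time $t$ belongs to $\mathcal A$. Note that $F(t)\to0$ as $t\to\infty$.

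The next lemma is a finite form of the approximation result of~\cite{BEM}.

\begin{lemma}\label{lem:system}
Let $0<t_1<\dots<t_K$ and $0\le h_1\le\dots\le h_K\le\infty$. For every $\eta>0$ there is a system with $|F(t_k)-e^{-h_kt_k}|<\eta$ for all $k$.
\end{lemma}

\begin{proof}
By truncation we may assume that all $h_k$ are positive and finite. Put $t_0=h_0=0$ and choose $s_k\in(t_{k-1},t_k)$. For each $k$ with $h_k>h_{k-1}$, form a block consisting of one component of rate $h_k-h_{k-1}$ and $N$ components of rate $(\log N)/s_k$. Let $\mathcal A$ consist of the sets that contain no whole block.

The last $N$ components of block $k$ are all broken at time $t$ with probability $(1-N^{-t/s_k})^N$. As $N\to\infty$, this tends to $1$ for $t>s_k$ and to $0$ for $t<s_k$. Hence $F(t_k)\to\prod_{l\le k}e^{-(h_l-h_{l-1})t_k}=e^{-h_kt_k}$.
\end{proof}

Systems are related to slips as follows. Let $\Sigma=\sum_e\lambda_e$. Suppose that a player with error rate $\eps x$ makes $t\Sigma/\eps+O(1)$ moves, and that each slip hits component $e$ with probability $\lambda_e/\Sigma$. As $\eps\to0$, the numbers of hits of the components converge to independent Poisson variables with means $\lambda_ext$. Therefore
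\begin{equation}\label{eq:poisson}
\Pr(\text{the set of components hit belongs to }\mathcal A)\to F(xt).
\end{equation}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:finite}]
Given a system, let a \emph{trial} consist of $\lceil\Sigma/\eps\rceil$ consecutive moves by one player. At each move she may break any one component or none, and her slips break components as above. She wins if the final broken set belongs to $\mathcal A$. It is optimal to break nothing on purpose. So with error rate $\eps x$ she wins with probability $F(x)+o(1)$.

Let $Z=\{(x_j,y_j)\}$ and $u_j=U(x_j,y_j)$. By Lemma~\ref{lem:system}, for each $j$ there are a trial of player~1 and a trial of player~2 in which the winning probabilities of player~1, at the rates $(\eps x,\eps y)$ with $(x,y)\in Z$, are within $\eta/2$ of
\[
u_j^{x/x_j}\,\mathbf 1_{x\le x_j}\qquad\text{and}\qquad\bigl(1-(1-u_j)^{y/y_j}\bigr)\mathbf 1_{y\ge y_j},
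\]
respectively, for all small $\eps$. By the assumption on $U$, the smaller of these two numbers is at most $U(x,y)$. At the point $(x_j,y_j)$ it equals $u_j$.

Let player~1 choose $j$, and then let player~2 choose one of the two trials. Slips in these two moves have probability $O(\eps)$. Thus, for small $\eps$, the value of this game is within $\eta$ of $U$ on $Z$.
\end{proof}

\subsubsection{Playing on a graph with one pile}

A \emph{clock game} is given by a finite directed graph without loops or multiple edges, in which every vertex (\emph{state}) has an outgoing edge. Each edge is either \emph{free} or \emph{timed}, and the free edges form no directed cycle. Each edge also has a slip distribution on the edges with the same origin. An edge is \emph{safe} if this distribution is concentrated on the edge itself.

A position is a pair $(q,\tau)$ consisting of a state and an integer \emph{clock} $\tau\ge0$. The players alternate. Player $i$ names an edge leaving $q$, and with probability $\eps_i$ it is replaced by a draw from its slip distribution. The play follows the resulting edge. A timed edge decreases the clock by one, and the player who makes the clock negative loses.

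We now encode the states by residues of the pile. Encodings of this kind were used for deterministic games with several piles in~\cite{Fink,LW}.

\begin{lemma}[Embedding lemma]\label{lem:embed}
For every clock game there are rules $(S,\mu)$ with $1,2\in S$, where $\mu$ may have zero entries, and an integer $M$, such that the following holds for all error rates and all integers $\tau_0\ge0$. Suppose that an interval $[\alpha,\beta]$ contains the winning probability of player~1 in every position with clock at least $\tau_0$, whoever is to move. Then $p^1_n,p^2_n\in[\alpha,\beta]$ for all $n\ge M(\tau_0+5)$.
\end{lemma}

\begin{proof}
Replace the graph by three disjoint copies of it. Number the states $0,1,\ldots,K$ so that free edges lead to smaller numbers, and so that $0,1,2$ are the copies of one state with no outgoing free edge. Let $M=10^{K+1}$. The \emph{code} of the position $(q,\tau)$ is the pile $10^q+M\tau$. A positive pile that is not a code is called \emph{stray}. The \emph{level} of a pile $n$ is $\lfloor n/M\rfloor$.

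Let $D$ be the set of integers congruent modulo $M$ to some $10^q-10^{q'}$, where $q=q'$ is allowed. The set $S$ consists of two kinds of moves.
\begin{itemize}
\item An edge $q\to q'$ gives the move $10^q-10^{q'}$ if it is free, and the move $M+10^q-10^{q'}$ if it is timed. These moves inherit the slip distributions of the edges.
\item Every $a\in\{1,\ldots,3M\}\setminus D$ is a \emph{penalty move}, with $\mu_{aa}=1$. The numbers $1$ and $2$ are of this kind.
\end{itemize}
We use the following uniqueness property of digits: if $\sum_{q=0}^Kc_q10^q\equiv0\pmod M$ with integers $|c_q|\le9$, then all $c_q$ vanish. In particular, different edges give different moves.

\paragraph{Step 1: moves from a code.}
At a code of $(q,\tau)$, the moves given by edges leaving $q$ act exactly as in the clock game. The pile becomes nonpositive precisely when the clock becomes negative.

No other move leads to a code. For penalty moves this follows from the definition of $D$. For an edge $u\to u'$, a congruence $10^q-10^u+10^{u'}\equiv10^{q'}$ forces $u=q$, because $u\ne u'$. Slips preserve the origin of an edge. So a player who names any of these other moves surely either loses at once or leaves a stray pile.

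\paragraph{Step 2: residues of stray piles.}
If $n$ is stray and $q_1,q_2,q_3$ are distinct states, then $n-10^{q_j}\notin D$ for some $j$. Suppose not. Then
\[
n\equiv10^{q_j}+10^{u_j}-10^{v_j}\pmod M\qquad(j=1,2,3),
\]
where $v_j\notin\{q_j,u_j\}$ because $n$ is stray. By uniqueness of digits, the three expressions have the same coefficient at each power of $10$. This coefficient is positive at each of $10^{q_1},10^{q_2},10^{q_3}$. But each expression has at most two positive coefficients, a contradiction.

\paragraph{Step 3: the penalty.}
Let $w^i(q,\tau)$ be the probability that player $i$ wins the clock game when she is to move at $(q,\tau)$. Put $b^i(0)=b^i(1)=0$ and
\[
b^i(\tau)=\min\{w^i(q,\tau'):\ 0\le q\le K,\ \tau'\in\{\tau-1,\tau-2\}\}\qquad(\tau\ge2).
\]
For $\tau\ge2$, every play that starts with clock at least $\tau$ contains a turn of player $i$ with clock $\tau-1$ or $\tau-2$. Hence
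\begin{equation}\label{eq:floor}
w^i(q,\tau'')\ge b^i(\tau)\qquad\text{for all }q\text{ and all }\tau''\ge\tau.
\end{equation}

We claim that from every stray pile $n$ of level $\tau$, and for each $i$, some penalty move leads to the code of a position with $w^i=b^i(\tau)$ and with clock at least $\tau-2$.

If $\tau\ge2$, apply Step~2 to the three copies of a minimizing state. The required move lies between $1$ and $3M$. If $\tau\le1$, we aim at one of the piles $1,10,100$, which encode positions with $w^i=0$. For $n>100$, Step~2 provides the move. For $n<100$, note that the only elements of $D$ in $[1,99]$ are $9$, $90$ and $99$. So $n-1$ is a penalty move unless $n=91$, and in that case the penalty move $81$ leads to $10$. The claim is proved.

\paragraph{Step 4: the values.}
We show by induction on the pile that the winning probabilities at codes are those of the clock game. Let player $i$ be to move at the code of $(q,\tau)$. By the induction hypothesis, the best edge leaving $q$ gives her $w^i(q,\tau)$. After any other choice she has either lost or left a stray pile of some level $\tau'\le\tau$. In the latter case, Step~3 and the induction hypothesis let her opponent hold her to $b^i(\tau')$. By \eqref{eq:floor}, this is at most $w^i(q,\tau)$. The induction is complete.

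Every pile $n\ge M(\tau_0+2)$ either is a code with clock at least $\tau_0$ or has a penalty move to such a code. So $p^1_n\ge\alpha$ and $p^2_n\le\beta$ for these $n$. All moves are at most $3M$, and therefore \eqref{eq:rec} also gives $p^1_n\le\beta$ and $p^2_n\ge\alpha$ for $n\ge M(\tau_0+5)$.
\end{proof}

\subsubsection{The duel}

\begin{lemma}[Duel lemma]\label{lem:duel}
Let $F$ be the reliability of a system, let $Z\subset(0,\infty)^2$ be finite, and let $\eta>0$. There are nondegenerate rules $(S,\mu)$ such that for every $(r,t)\in Z$,
\begin{equation}\label{eq:duel}
\min\{F(t),1-F(rt)\}-\eta\le\Phi_{S,\mu}(r)\le\max\{F(t),1-F(rt)\}+\eta.
\end{equation}
\end{lemma}

\begin{proof}
After rescaling time we may assume $\sum_e\lambda_e=1$. Let $\delta\in(0,1)$. Consider a clock game with three groups of states.
\begin{itemize}
\item \emph{Neutral states} $o,o'$. There are safe timed edges $o\to o'$ and $o'\to o$. A safe free edge leads from each of these states to the trial state $\varnothing$.
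\item \emph{Trial states} $A$ and $\hat A$, for $A\in\mathcal A$. The only edge from $A$ is a safe timed edge to $\hat A$. From $\hat A$, free edges lead to $A$ and to the states $A^e$, $e\in E$. Here $A^e=A\cup\{e\}$ if this set belongs to $\mathcal A$, and $A^e=\hat\ell$ otherwise. Whichever edge is named at $\hat A$, a slip draws $e$ with probability $\lambda_e$ and leads to $A^e$.
\item \emph{Lead states} $\ell,\hat\ell$. The only edge from $\ell$ is a safe timed edge to $\hat\ell$. From $\hat\ell$, free edges lead to $\ell$ and to $o$. Whichever is named, a slip leads to $o$ with probability $\delta$ and to $\ell$ otherwise.
\end{itemize}
The free edges form no cycle. During one trial or one lead, the same player makes all the moves from the hatted states, one for each unit of the clock. We say that the trial or lead is hers. If it lasts until the clock runs out, she wins. A trial belongs to the player who starts it. If it fails, her opponent gets the lead. When a lead ends, the play becomes neutral.

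Fix $(r,t)\in Z$. Put $r_1=1$, $r_2=r$, $\eps_i=r_i\eps$ and $\tau_*=\lfloor t/\eps\rfloor$. Let player $i$ use the following strategy. In a neutral state she takes the timed edge if the clock exceeds $\tau_*$, and starts a trial otherwise. In her own trial or lead she names $\hat A\to A$ or $\hat\ell\to\ell$. We estimate her chances against any strategy of the opponent, from any position with clock at least $(t+2H)/\eps$, where $H>0$. The terms $o(1)$ below refer to $\eps\to0$ and are uniform in the initial position and in the opponent's strategy.

Call a position \emph{favourable} if it is neutral, or belongs to the opponent's trial, or belongs to her lead. While the clock exceeds $\tau_*$, favourable positions lead only to favourable ones. In any trial, the current set $A$ contains all the components drawn in slips, whatever edges are named. So by \eqref{eq:poisson}, her own trial lasts for $H/\eps$ units of the clock with probability at most $F(r_iH)+o(1)$. The opponent's lead lasts that long with probability at most $e^{-\delta r_{i'}H}+o(1)$. Outside these two events, the first position with clock $\tau_*$ is favourable.

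If that position is neutral, one of the players starts a trial at clock $\tau_*$ or $\tau_*-1$. Thus three cases remain.
\begin{itemize}
\item She has the lead. She keeps it to the end with probability at least $1-\delta r_it-o(1)$.
\item She starts a trial. It lasts to the end with probability $F(r_it)+o(1)$.
\item The opponent starts a trial or is already in one. It lasts to the end with probability at most $F(r_{i'}t)+o(1)$. Otherwise she gets the lead, and keeps it with probability at least $1-\delta r_it-o(1)$.
\end{itemize}
Altogether, player $i$ wins with probability at least
\[
\min\{F(r_it),\,1-F(r_{i'}t)\}-\delta r_it-F(r_iH)-e^{-\delta r_{i'}H}-o(1).
\]
Choose $\delta$ small and then $H$ large, so that the three error terms add up to less than $\eta/3$ for both players and all points of $Z$. Then, for small $\eps$, the winning probability of player~1 in every position with clock at least $(t+2H)/\eps$ satisfies the bounds \eqref{eq:duel} with $\eta/2$ in place of $\eta$.

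Apply Lemma~\ref{lem:embed}. We get rules $(S,\mu^0)$ and a constant $B$, both independent of $\eps$ and of the point of $Z$, such that for small $\eps$ the whole interval $I_n$ with $n=\lfloor B/\eps\rfloor$ satisfies the same bounds.

Finally, put $\mu_{ab}=(1-\delta')\mu^0_{ab}+\delta'/|S|$ with $\delta'\in(0,1)$. Since $1,2\in S$, the rules $(S,\mu)$ are nondegenerate. The lotteries have changed by at most $\delta'\eps\max\{1,r\}$ in total variation. By Lemma~\ref{lem:basic}, the endpoints of $I_n$ have moved by at most $\delta'B\max\{1,r\}$. We choose $\delta'$ so that this is less than $\eta/2$ on $Z$. Since $L(\eps,r\eps)\in I_n$, we obtain \eqref{eq:duel} by letting $\eps\to0$.
\end{proof}

\subsubsection{Choosing the trial}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
The function $G(r)=\Lambda(\Phi(r))/r$ takes values in $[0,\infty]$. It is continuous and non-decreasing, and $G(1/r)=1/G(r)$. In particular $G(1)=1$, so $\Phi$ is non-decreasing, with limits $0$ at $0$ and $1$ at $\infty$.

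Truncating $G$ to the interval $[1/N,N]$ preserves these properties. The corresponding functions $\Lambda^{-1}(rG(r))$ converge to $\Phi$ pointwise as $N\to\infty$. The convergence is uniform, because they are monotone and $\Phi$ is continuous with limits $0$ and $1$. So we may assume that $0<G<\infty$. Then $\Phi$ is an increasing homeomorphism of $(0,\infty)$ onto $(0,1)$. Let $\rho$ be its inverse.

Both $\log\rho$ and $\log\Lambda-\log\rho$ are non-decreasing, and $\log\Lambda$ is smooth with positive derivative. Hence $\log\rho$ is locally Lipschitz, and almost everywhere
\[
(\log\rho)'=\kappa\cdot(\log\Lambda)',\qquad0\le\kappa\le1.
\]
Both logarithms change sign under $p\mapsto1-p$, so $\kappa(1-p)=\kappa(p)$ almost everywhere. Since $\rho$ is strictly increasing, $\kappa$ has positive integral over every nontrivial interval.

Let $g(p)=\log\log(1/p)$. Then $g'<0$ and $\log\Lambda(p)=g(1-p)-g(p)$. Define
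\[
t(p)=\exp\int_{1/2}^p\kappa(u)g'(u)\,du,\qquad0<p<1.
\]
This function is strictly decreasing. The derivative of $\log t(1-p)-\log t(p)$ equals $\kappa\cdot(\log\Lambda)'$ almost everywhere, and $\rho(1/2)=1$. Therefore
\begin{equation}\label{eq:tp}
t(1-p)=\rho(p)\,t(p).
\end{equation}
The logarithm of $h(p)=\log(1/p)/t(p)$ has derivative $(1-\kappa)g'\le0$. Thus $h$ is a non-decreasing function of $t$, and $p=e^{-h(p)t(p)}$.

Fix an integer $N>1$, and let $p$ run over $1/N,\ldots,(N-1)/N$. By Lemma~\ref{lem:system} there is a system with $|F(t(p))-p|<1/N$ for all these $p$. By \eqref{eq:tp}, the number $1-F(\rho(p)t(p))$ is also within $1/N$ of $p$. Lemma~\ref{lem:duel}, applied to the pairs $(\rho(p),t(p))$ with $\eta=1/N$, gives nondegenerate rules with
\[
|\Phi_{S,\mu}(\rho(p))-p|\le2/N.
\]
The function $\Phi_{S,\mu}$ is non-decreasing by part (c). Hence $|\Phi_{S,\mu}(r)-\Phi(r)|\le3/N$ for all $r>0$.
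\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:golden}]
Properties \eqref{eq:sym} and \eqref{eq:mono} give $\Lambda(\Phi_{S,\mu}(r))\ge r$ for $r\ge1$. The continuous function $\Phi_*$ has both properties, so by Theorem~\ref{thm:main}(d) this bound cannot be improved.

For the second claim, define $\gamma$ and $\theta$ by \eqref{eq:choice} with $p=1/2$ and $q=\Phi_*(\eps_2/\eps_1)$. Then $\eps:=\eps_1/\gamma=\eps_2/\theta\le1$. When both error rates equal $\eps$, one of the two sides wins with probability at least $1/2$. Let the more accurate player take that side. By \eqref{eq:ineq} she wins with probability at least $\min\{2^{-\gamma},1-2^{-\theta}\}=q$.
\end{proof}

\section*{Appendix}

It remains to verify Lemma~\ref{lem:res}.

\begin{proof}
Put $\Delta=\|T(z)-z\|$. From \eqref{eq:J} we get
\begin{align*}
(1+\lambda)\|J(y)-J(y')\|&\le\|y-y'\|+\lambda\|J(y)-J(y')\|,\\
(1+\lambda)\|J(z)-z\|&\le\lambda\bigl(\|J(z)-z\|+\Delta\bigr).
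\end{align*}
So $J$ is $1$-Lipschitz and $\|J(z)-z\|\le\lambda\Delta$. Let
\[
d_{N,k}=\|T^N(z)-J^k(z)\|,\qquad Q_{N,k}=(N-k\lambda)^2+k\lambda(\lambda+1).
\]
We have $d_{N,0}\le N\Delta$ and $d_{0,k}\le k\lambda\Delta$, so the lemma holds when $N=0$ or $k=0$. For $N,k\ge1$, equation \eqref{eq:J} with $y=J^{k-1}(z)$ gives the first of the relations
\[
d_{N,k}\le\frac{d_{N,k-1}+\lambda d_{N-1,k}}{1+\lambda},\qquad
Q_{N,k}=\frac{Q_{N,k-1}+\lambda Q_{N-1,k}}{1+\lambda},
\]
and the second is checked by expanding the squares. Since the square root is concave, induction on $N+k$ yields $d_{N,k}\le\Delta\sqrt{Q_{N,k}}$.
\end{proof}

\end{document}
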